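# Pseudogradient Search Directions Are Stabilized by a $C^{1,1/2}$ Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict pseudogradient property of a search direction does not depend on coordinates, but the iteration $y^+=y-\alpha s(y)$ does. We ask in which coordinates the iteration is semiglobally, practically, asymptotically stable (SPAS). We show that every smooth direction which is merely pseudogradient, and is nondegenerate away from the target set, becomes SPAS after a change of variables arbitrarily close to the identity in $C^{1,1/2}$. This includes directions whose flows conserve the Lyapunov function, such as gradient descent-ascent on a bilinear game. The exponent $1/2$ is sharp. Moreover, the iteration is SPAS in all coordinates exactly when the direction is strictly pseudogradient.

**Keywords:** iterative numerical methods; pseudogradient directions; semiglobal, practical, asymptotic stability; Lyapunov analysis; convex integration

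## 1. Introduction

We study iterations of the form
$$y^+=y-\alpha s(y),\qquad y\in\mathbb R^n,\tag{1}$$
with a small gain $\alpha>0$ and a smooth search direction $s$. Polyak [3] calls $s$ *pseudogradient* with respect to a Lyapunov function $V$ if $\nabla V^Ts\ge0$. Kvaternik [1] introduced strict versions of this inequality, the most general being the semiglobal, practical, strict pseudogradient (SPSP) property. She showed that they make a target set $\mathcal A$ SPAS for (1).

The hypothesis and the conclusion of that result transform differently. A change of variables preserves $\nabla V^Ts$, but a nonlinear one does not preserve the straight steps taken by (1). This raises a question: *is SPAS a property of the search direction, or of the coordinates in which it is written?*

We answer this for pseudogradient directions, with three contributions. First, in §4 we show that strictness can always be replaced by a choice of coordinates, arbitrarily close to the given ones in $C^{1,1/2}$. A single choice works for all initial conditions and all accuracies, once the gain is small enough. The underlying fact is that the leading error term of Euler's method can be prescribed almost freely, for any nowhere vanishing vector field.

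Second, in §5 we show that the regularity is optimal. Among changes of variables that are smooth away from the equilibrium, some of class $C^{1,1/2}$ stabilize descent-ascent on a nondegenerate bilinear game. None of class $C^{1,\beta}$ with $\beta>1/2$ does, however far it is from the identity.

Third, in §6 we prove a converse to the result of [1]: a direction is SPAS in every coordinate system if and only if it is strictly pseudogradient. The quantifier over coordinates is necessary. In §3 we give a cubic Hamiltonian field that is not SPSP with respect to any function, and for which (1) converges to the origin.

Classical results such as [4] deduce stability of (1) from asymptotic stability of the flow, which is not assumed here. The closest work that goes beyond this is due to Josz [5, 6]. He obtains stability from a second function that decreases by order $\alpha^2$, and convergence under $\sum\alpha_t^2=\infty$. His sufficient condition [5, Proposition 3.4] asks for a negative second derivative along $s$. That cannot hold on a whole compact level set of a conserved function, since such a set has a point of convexity.

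The drift of (1) is classically described by modified equations [7], which were applied to games in [8]. Takács and Fülöp [9] study how coordinates affect the accuracy of symplectic methods. Descent-ascent on bilinear games diverges for the usual step sizes, and can be repaired by negative ones [10]. To our knowledge, none of this literature constructs stabilizing coordinates for general directions or identifies their regularity.

Our construction borrows Nash's scheme of successive corrugations [11]. The contrast between flexibility and rigidity in Hölder classes is modelled on [12], and the averaging of two oscillations in quadrature is familiar from [13]. In §5 we use Young's inequality [14]. In §6 we select a first close return, as in proofs of the closing lemma [15].

**Notation and Preliminaries.** We write $|\cdot|$ for Euclidean and operator norms, and "smooth" for $C^\infty$. The set $\mathcal A\subset\mathbb R^n$ is nonempty and compact, $U=\mathbb R^n\setminus\mathcal A$, and $\bar B_r(\mathcal A)$ is the closed $r$-neighbourhood of $\mathcal A$. A *Lyapunov candidate* is a continuous function that vanishes on $\mathcal A$, is positive on $U$, and has compact sublevel sets. We put $f=-s$ and denote the flow of $f$ by $F_t$. We write $Lu=Du\,f$ for the derivative along $f$, and $[f,w]=Dw\,f-Df\,w$. Finally, with $[\cdot]_\beta$ the $\beta$-Hölder seminorm,
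$$\|\phi\|_{1,\beta}=\sup|\phi|+\sup|D\phi|+[D\phi]_\beta .$$
The definition of SPAS is recalled in Appendix A.

## 2. Search Directions Under a Change of Variables

The following assumption is in force throughout.

**Assumption A.** We have $n\ge2$, the direction $s$ is smooth, and there is a smooth Lyapunov candidate $V$ such that
$$\nabla V^Ts\ge0,\qquad s\neq0,\qquad \nabla V\ne0\qquad\text{on }U .$$

We call $s$ *conservative* if $\nabla V^Ts\equiv0$. We call it *strictly pseudogradient* if $\nabla\tilde V^Ts>0$ on $U$ for some smooth Lyapunov candidate $\tilde V$.

**Definition 2.1 (Stabilizing changes of variables).** A *change of variables* is a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^n$ that fixes each point of $\mathcal A$. It is *regular* if it is smooth on $U$. In the variable $y=\Phi(x)$ the direction becomes $s_\Phi(y)=D\Phi(x)s(x)$. Read in the variable $x$, the iteration $y^+=y-\alpha s_\Phi(y)$ is
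$$x^+=T_\alpha x:=\Phi^{-1}\big(\Phi(x)+\alpha L\Phi(x)\big).\tag{2}$$
We call $\Phi$ *stabilizing* if $\mathcal A$ is SPAS for this iteration. It does not matter which of the two variables is used to check this. ◇

If $\sup|D\phi|<1$ and $\phi=0$ on $\mathcal A$, then $\mathrm{id}+\phi$ is a change of variables. Every change of variables satisfies
$$T_\alpha x=x+\alpha f(x)+o(\alpha)\tag{3}$$
uniformly on compact sets. For regular $\Phi$, define on $U$
$$E_\Phi=(D\Phi)^{-1}L^2\Phi,\qquad Q_\Phi=-\nabla V^TE_\Phi .$$
Since $\Phi(F_\alpha x)=\Phi+\alpha L\Phi+\frac{\alpha^2}2L^2\Phi+O(\alpha^3)$, we have $T_\alpha x=F_\alpha x-\frac{\alpha^2}2E_\Phi(x)+O(\alpha^3)$. Hence, for any smooth $W:U\to\mathbb R$, the function $V_\alpha=V+\frac\alpha2W$ satisfies
$$V_\alpha(T_\alpha x)-V_\alpha(x)=V(F_\alpha x)-V(x)+\tfrac{\alpha^2}{2}(Q_\Phi+LW)(x)+O(\alpha^3)\tag{4}$$
uniformly on compact subsets of $U$. Assumption A gives $V(F_\alpha x)\le V(x)$. By Theorem A.1, a regular $\Phi$ is therefore stabilizing as soon as
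$$Q_\Phi+LW<0\quad\text{on }U\text{, for some smooth }W.\tag{5}$$

**Remark 2.1 (The nondegeneracy conditions).** Neither can be dropped. A zero of $s$ in $U$ is a fixed point of (2) for every $\Phi$. For the second condition, take the planar flow $\dot r=-r(r^2-1)(r^2-4)$, $\dot\theta=1$. Its direction is pseudogradient for a nondecreasing radial $V$ that is constant on $1\le r\le2$. By (3), an annulus about $r=2$ traps (2) for every $\Phi$ and all small $\alpha$. ◇

**Remark 2.2 (Conservative directions are never SPSP).** The SPSP property requires $\nabla\tilde V^Ts>0$ outside some neighbourhood $\bar B_\epsilon(\mathcal A)$, for a differentiable $\tilde V$. If $s$ is conservative, the level sets of $V$ are compact and invariant. At a maximum of $\tilde V$ on a distant level set we have $\nabla\tilde V^Ts=0$. The same argument applies in any coordinates. ◇

## 3. Two Conservative Examples

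**Example 3.1 (Bilinear games).** Let $s(x)=Sx$ with $S$ invertible and skew-symmetric, and let $\mathcal A=\{0\}$ and $V=\frac12|x|^2$. This covers descent-ascent on $u^TMv$ with $M$ invertible. Here
$$|y^+|^2=|y|^2+\alpha^2|Sy|^2,$$
so every nonzero orbit of (1) diverges. ◇

**Example 3.2 (SPAS without SPSP).** On $\mathbb R^2$, let $\mathcal A=\{0\}$ and
$$V=(x_1^2+x_2^2)^2+400\,x_1^2x_2^2,\qquad s=(\partial_2V,\,-\partial_1V).$$
This direction is conservative, and its flow runs counterclockwise around the level curves of $V$. We claim that there is $\bar\alpha>0$ such that every orbit of (1) with $\alpha|y(0)|^2\le\bar\alpha$ converges to $0$.

Along a trajectory, put $g=\nabla V$. Differentiating $\nabla V^Tf=0$ along $f$ gives $Q_{\rm id}=f^T\nabla^2V f=\det(g,\dot g)$. In polar coordinates,
$$V=(r\,u(\theta))^4,\qquad u(\theta)=h(2\theta)^{1/4},\qquad h(\omega)=1+100\sin^2\omega .$$
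On $\{V=1\}$ we have $g=4(ue_r+u'e_\theta)$ and $dg/d\theta=4(u+u'')e_\theta$. The integral over one period is therefore
$$\oint Q_{\rm id}\,dt=16\int_0^{2\pi}(u^2-u'^2)\,d\theta=64\int_0^{\pi/2}\Big(h^{1/2}+100\sin\omega\cos\omega\,\tfrac{d}{d\omega}h^{-1/2}\Big)d\omega .$$
Integrating by parts and using $100\cos2\omega=102-2h$, the last integral becomes $\int_0^{\pi/2}(3h^{1/2}-102h^{-1/2})\,d\omega$. Since $h^{1/2}\le1+10\sin\omega$ and $h\le1+100\omega^2$, it is at most
$$3(\tfrac\pi2+10)-10.2\ln(10\pi)<34.8-35.1<0 .$$

By homogeneity, $Q_{\rm id}$ has negative mean on every level curve. The period $P(x)$ is a constant multiple of $V(x)^{-1/2}$. Put $W(x)=\int_0^P(1-t/P)\,Q_{\rm id}(F_tx)\,dt$. Then $Q_{\rm id}+LW$ equals that mean, so (5) holds and the origin is SPAS.

In particular, there is $\bar\alpha$ such that, for gains at most $\bar\alpha$, orbits from the unit ball eventually stay in the ball of radius $1/2$. Rescaling $y$ by $\lambda$ amounts to multiplying the gain by $\lambda^2$. Applying this halving repeatedly proves the claim. ◇

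The two flows have the same qualitative phase portrait when $n=2$, while their iterations behave in opposite ways. We now show that the second behavior is always available.

## 4. Pseudogradient Directions Generate SPAS Behavior in Nearby Coordinates

We first show how to add a prescribed field to $E_\Phi$, modulo a bracket with $f$ and a small error.

**Lemma 4.1 (Corrugation).** Let $B$ be an open ball with closure in $U$, and let $\xi$ be a unit vector such that $\nu:=\xi^Tf$ does not vanish on $B$. Let $h$ be a smooth vector field with compact support in $B$ and $\xi^Th=0$. Let $\Phi$ be a regular change of variables with $\sup|D\Phi-I|<\frac12$.

Then for each $\varepsilon>0$ there are smooth fields $\psi,w,e$, compactly supported in $B$, such that $\Phi+\psi$ is a regular change of variables and
$$E_{\Phi+\psi}=E_\Phi+h+[f,w]+e,\qquad \|\psi\|_{1,1/2}+\sup|w|+\sup|e|<\varepsilon .$$

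*Proof.* Take a smooth $\chi$ with compact support in $B$ and equal to $1$ on the support of $h$. Put
$$p=2\chi\,\xi/\nu^2,\qquad \Lambda=\sup|p|+\sup|h|,$$
and fix an integer $M\geq1$ with $30\Lambda M^{-1/2}<\varepsilon/2$. We add $h$ in $M$ equal parts.

For a large frequency $N$, define
$$\gamma(x,\theta)=M^{-1/2}\big(p(x)\cos\theta+h(x)\sin\theta\big),\qquad \psi_N(x)=N^{-3/2}D\Phi(x)\,\gamma(x,N\xi^Tx).$$
Below, $\gamma'=\partial_\theta\gamma$, and $\theta=N\xi^Tx$. The $O(\cdot)$ terms are uniform in $x$, with constants that may depend on everything except $N$. Since $\gamma''=-\gamma$,
$$D\psi_N=D\Phi\,\big(N^{-1/2}\gamma'\xi^T+O(N^{-3/2})\big),\qquad L^2\psi_N=D\Phi\,\big(-N^{1/2}\nu^2\gamma+O(N^{-1/2})\big).$$
On $B$ it follows that
$$\begin{aligned}E_{\Phi+\psi_N}&=\big(I-N^{-1/2}\gamma'\xi^T+O(N^{-1})\big)\big(E_\Phi-N^{1/2}\nu^2\gamma+O(N^{-1/2})\big)\\&=E_\Phi-N^{1/2}\nu^2\gamma+\nu^2(\xi^T\gamma)\gamma'+O(N^{-1/2}).\end{aligned}$$
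Because $\xi^Th=0$, we have $\nu^2\xi^T\gamma=2\chi M^{-1/2}\cos\theta$. Therefore
$$\nu^2(\xi^T\gamma)\gamma'=M^{-1}\big(h+h\cos2\theta-\chi p\sin2\theta\big).$$

The oscillating terms form a bracket, up to a small error. Indeed, the field
$$w_N=N^{-1/2}\nu\gamma'+\frac{h\sin2\theta+\chi p\cos2\theta}{2MN\nu}$$
is $O(N^{-1/2})$ and satisfies
$$[f,w_N]=-N^{1/2}\nu^2\gamma+M^{-1}(h\cos2\theta-\chi p\sin2\theta)+O(N^{-1/2}).$$
We conclude that
$$E_{\Phi+\psi_N}=E_\Phi+h/M+[f,w_N]+e_N,\qquad e_N=O(N^{-1/2}),\tag{6}$$
where $e_N$ is smooth and compactly supported in $B$. Since $|D\Phi|\le2$, for all large $N$ we also have
$$\sup|D^i\psi_N|\le3\Lambda M^{-1/2}N^{\,i-3/2},\qquad i=0,1,2.\tag{7}$$
The constant in (7) does not involve the higher derivatives of $\Phi$. These only determine how large $N$ must be.

Perform this step $M$ times, each time replacing $\Phi$ by the map just obtained. Use frequencies with $N_1\ge1$ and $N_{k+1}\ge4N_k$. Choose each $N_k$ so large that (7) holds, the bound $\sup|D\Phi-I|<\frac12$ persists, and $\sup|w_{N_k}|+\sup|e_{N_k}|<\varepsilon/(2M)$.

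Let $\psi,w,e$ be the sums of the resulting fields. Adding the identities (6) gives the stated formula. Lemma B.1 and (7) give $\|\psi\|_{1,1/2}\le30\Lambda M^{-1/2}<\varepsilon/2$. □

The next theorem uses only that $n\geq2$ and that $s$ is smooth and nonzero on $U$.

**Theorem 4.1 (The leading error term can be prescribed).** Let $G$ be a smooth vector field on $U$, let $\eta:U\to(0,\infty)$ be continuous, and let $\varepsilon>0$. There are a regular change of variables $\Phi$ with $\|\Phi-\mathrm{id}\|_{1,1/2}<\varepsilon$ and a smooth field $w$ on $U$ such that
$$|w|+\big|E_\Phi-G-[f,w]\big|\le\eta\quad\text{on }U .$$

*Proof.* Assume $\varepsilon<\frac12$. At each point of $U$ there are orthonormal vectors $\xi,\tilde\xi$, neither of them orthogonal to $f$. By continuity, the same holds on a ball about that point. Any field $h$ supported in such a ball splits as
$$h=(h-\xi\xi^Th)+\xi\xi^Th .$$
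The first term is orthogonal to $\xi$, and the second is orthogonal to $\tilde\xi$.

A partition of unity therefore gives $G-E_{\rm id}=\sum_{j\ge1}h_j$. Here each $h_j$ satisfies the hypotheses of Lemma 4.1 on a ball $B_j$, and the family $(B_j)$ is locally finite in $U$.

Starting from the identity, apply Lemma 4.1 to $h_1,h_2,\dots$ in turn, with tolerances $2^{-j}\min\{\varepsilon,\min_{\bar B_j}\eta\}$. Each partial sum satisfies $\sup|D\Phi-I|<\frac12$. Put
$$\Phi=\mathrm{id}+\sum_j\psi_j,\qquad w=\sum_jw_j .$$
The first series converges in $\|\cdot\|_{1,1/2}$ and vanishes on $\mathcal A$. Both series are locally finite in $U$, so they are smooth there, and $E_\Phi=G+[f,w]+\sum_je_j$. The tolerances give the stated bounds. □

**Remark 4.1.** Brackets with $f$ do not affect long-time behavior at this order. With $H_\alpha=\mathrm{id}+\frac\alpha2w$, we have
$$H_\alpha\circ T_\alpha-F_\alpha\circ H_\alpha=-\tfrac{\alpha^2}2\big(E_\Phi-[f,w]\big)+O(\alpha^3).$$
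Thus, up to the conjugation known as processing [7], the first correction in the modified equation of Euler's method can be made uniformly close to any chosen field. ◇

**Theorem 4.2 (Stabilization).** Under Assumption A, for every $\varepsilon>0$ there is a regular, stabilizing change of variables $\Phi$ with $\|\Phi-\mathrm{id}\|_{1,1/2}<\varepsilon$.

Moreover, for each $\sigma>0$ there is $\bar\alpha>0$ with the following property. If the gains satisfy $\bar\alpha\ge\alpha_t\downarrow0$ and $\sum\alpha_t^2=\infty$, then every orbit of (2) starting in $\bar B_\sigma(\mathcal A)$ converges to $\mathcal A$.

*Proof.* Apply Theorem 4.1 with
$$G=\frac{2\nabla V}{|\nabla V|^2},\qquad \eta=\frac1{|\nabla V|+|\nabla(LV)|}.$$
Write $E_\Phi=G+[f,w]+e$ and put $W=\nabla V^Tw$. Since $\nabla V^T[f,w]=LW-w^T\nabla(LV)$, we obtain
$$Q_\Phi+LW=-2+w^T\nabla(LV)-\nabla V^Te\le-1 .$$
Both assertions now follow from (4) and Theorem A.1. □

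**Remark 4.2 (What strictness still provides).** The proof gives practical convergence in $O(\alpha^{-2})$ iterations, where strict directions need only $O(\alpha^{-1})$. For conservative $s$ this order is optimal in regular coordinates, by (4). The robustness to small fixed errors proved in [1] is also lost. Replacing a conservative $s$ by $s-\epsilon\nabla V$ makes $V$ increase along (2), on compact subsets of $U$, for every $\Phi$ and all small $\alpha$. ◇

## 5. The Exponent 1/2 Is Sharp

Theorem 4.2 applies to Example 3.1. We now show that no better Hölder exponent is possible there, even without closeness to the identity.

We use Young's inequality [14] in the following form. Let $\|\cdot\|_\beta=\sup|\cdot|+[\cdot]_\beta$ on $[0,1]$. If $\beta>\frac12$, then smooth functions $a,b$ satisfy
$$\Big|\int_0^1a\,\dot b\,dt\Big|\le C_\beta\|a\|_\beta\|b\|_\beta .\tag{8}$$

**Theorem 5.1.** Let $s(x)=Sx$ be as in Example 3.1. Let $\Phi$ be a regular change of variables such that $D\Phi$ is $\beta$-Hölder near $0$ for some $\beta\in(\frac12,1]$. Then the origin is not practically stable for (2).

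*Proof.* Composing $\Phi$ on the left with an invertible linear map leaves $T_\alpha$ unchanged. We may therefore assume $D\Phi(0)=I$. Let $|x|=\varrho$ be small and $x(t)=F_tx$, and put
$$a(t)=x(t)^TD\Phi(x(t))^{-1},\qquad b(t)=D\Phi(x(t))f(x(t)).$$
Then $Q_\Phi(x(t))=-a\dot b$. Let $a_0,b_0$ be the same functions for $\Phi=\mathrm{id}$. They satisfy $-a_0\dot b_0=|Sx(t)|^2\ge\mu\varrho^2$ for some constant $\mu>0$.

The curve $x(t)$ stays on the sphere of radius $\varrho$ and has speed at most $|S|\varrho$. Hence $\|D\Phi(x(\cdot))^{\pm1}-I\|_\beta\le C\varrho^\beta$, and so
$$\|a_0\|_\beta+\|b_0\|_\beta\le C\varrho,\qquad\|a-a_0\|_\beta+\|b-b_0\|_\beta\le C\varrho^{1+\beta}.$$
By (8), there is $\varrho_0>0$ such that
$$\int_0^1Q_\Phi(F_tx)\,dt\ge\mu\varrho^2-C\varrho^{2+\beta}>0\qquad\text{for }0<\varrho\le\varrho_0 .$$
The left side equals $Q_\Phi+LW$ for the function $W(x)=\int_0^1(1-t)Q_\Phi(F_tx)\,dt$, which is smooth on $U$.

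Fix any $\delta\in(0,\varrho_0]$, and set
$$K=\{\delta/2\le|x|\le\varrho_0\},\qquad K'=\{\delta/4\le|x|\le2\varrho_0\}.$$
For all small $\alpha$ we have $T_\alpha K\subset K'$ and $\alpha\max_{K'}|W|\le\delta^2/4$. Since $s$ is conservative, (4) also shows that $V_\alpha$ increases by at least $c\alpha^2$ at each step from $K$, for some $c>0$.

An orbit with $|x(0)|=\delta$ must therefore leave $K$. When it first does, $V\ge\delta^2/2-\delta^2/4>\delta^2/8$, so it leaves through the outer boundary. As $\delta$ was arbitrary, practical stability fails for $\rho=\varrho_0$. □

## 6. SPAS in All Coordinates Implies Strictness

**Theorem 6.1.** Under Assumption A, fix $\beta\in(0,1)$ and $\varepsilon\in(0,1)$. The following are equivalent.

(a) $\mathcal A$ is globally asymptotically stable for $\dot x=-s(x)$.

(b) $s$ is strictly pseudogradient.

(c) Every change of variables is stabilizing.

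(d) Every change of variables with $\|\Phi-\mathrm{id}\|_{1,\beta}<\varepsilon$ is stabilizing.

*Proof.* By the converse Lyapunov theorem [16], a compact, globally asymptotically stable set of a locally Lipschitz field admits a smooth Lyapunov candidate with $L\tilde V\le-\tilde V$. Thus (a) implies (b), and even gives the radially unbounded lower bound required in [1].

That (b) implies (c) is essentially the result of [1]. By (3), $\tilde V(T_\alpha x)-\tilde V(x)\le-\alpha^2$ on any compact subset of $U$ for small $\alpha$, so Theorem A.1 applies with $W=0$. Clearly (c) implies (d).

Suppose now that (a) fails. Since $V$ is nonincreasing along the flow, $\mathcal A$ is stable and all forward trajectories are bounded. So $V$ has a positive limit along some trajectory, whose $\omega$-limit set $K$ is a compact invariant subset of $U$. Fix a compact neighbourhood $K_1\subset U$ of $K$. We construct $\Phi$ for which (2) has periodic orbits in $K_1$ along a sequence of gains tending to zero.

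*Creating one periodic orbit.* Let $\Phi$ be a smooth change of variables, and let $Z$ be a finite set. For small $r$, take the closed curve $z$, its period $P$, and the constant $c$ from Lemma B.2. Put
$$m=\lceil P/r\rceil,\qquad \alpha=P/m\in[r/2,r],\qquad \kappa=\frac{c}{16(1+\#Z)} .$$
By (9), the times at which $z$ is within $\kappa r$ of a given point form a set of diameter at most $2\kappa r/c$. The times at which $z$ is within $\kappa r$ of $Z$ therefore have measure at most $r/4<\alpha$. We can thus choose $t_0$ so that all the points
$$z_k=z(t_0+k\alpha),\qquad k\in\mathbb Z/m\mathbb Z,$$
are farther than $\kappa r$ from $Z$. By (9) again, these points are at least $cr/2$ apart.

Since $\dot z=f(z)+O(r)$ and $\Phi$ is smooth,
$$e_k:=\alpha^{-1}\big(\Phi(z_{k+1})-\Phi(z_k)\big)-D\Phi(z_k)f(z_k)=O(r)$$
uniformly in $k$. Take a smooth $\zeta$, supported in the open unit ball and equal to $1$ near $0$, and set
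$$\psi(x)=\sum_k\zeta\Big(\frac{x-z_k}{\kappa r}\Big)\frac{f(z_k)^T(x-z_k)}{|f(z_k)|^2}\,e_k .$$
The summands have disjoint supports, which avoid $Z$ and, for small $r$, lie in $K_1$. We have $\sup|D^i\psi|=O(r^{2-i})$ for $i=0,1,2$, and hence $\|\psi\|_{1,\beta}=O(r^{1-\beta})$.

Moreover, $\psi(z_k)=0$ and $D\psi(z_k)f(z_k)=e_k$. So $(z_k)$ is a periodic orbit of (2) for $\Phi+\psi$ with gain $\alpha$.

*Iterating the construction.* Start from the identity. At stage $j$, let $Z$ be the union of the periodic orbits already created. Choose $r<1/j$ so small that $\|\psi_j\|_{1,\beta}<2^{-j}\varepsilon$. Then $\Phi=\mathrm{id}+\sum_j\psi_j$ is a change of variables with $\|\Phi-\mathrm{id}\|_{1,\beta}<\varepsilon$.

Later stages change neither $\Phi$ nor $D\Phi$ on earlier orbits, so all the periodic orbits persist. They lie in $K_1$, and their gains tend to zero. Attractivity therefore fails, and so does (d). □

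## 7. Conclusions

Directions satisfying Assumption A fall into two classes. The strictly pseudogradient ones are SPAS in all coordinates. For all the others, both stabilizing and non-stabilizing coordinates occur arbitrarily close to the given ones in $C^{1,1/2}$. Strictness is thus exactly the condition under which stability is independent of the parametrization.

We have treated smooth, single-valued directions without the projection allowed in [1]. Two questions about regularity remain open. Theorem 5.1 concerns changes of variables that are smooth away from the equilibrium, and we have not excluded stabilization by $C^{1,\beta}$ maps, $\beta>1/2$, that are rough there as well. Conversely, the maps built in Theorem 6.1 need not be regular, and we do not know whether regular ones suffice in (c).

## Appendix A. Semiglobal, Practical, Asymptotic Stability

We use the definition of [1, 2] in its strongest form. The residual radius may be arbitrarily small, and the admissible gains form an interval $(0,\bar\alpha]$. Our instability statements also refer to this form.

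**Definition A.1.** The set $\mathcal A$ is *SPAS* for (2) if both of the following hold.

- *Practical stability.* For each $\rho>0$ there are $\delta,\bar\alpha>0$ such that, for $\alpha\le\bar\alpha$, orbits starting in $\bar B_\delta(\mathcal A)$ stay in $\bar B_\rho(\mathcal A)$.
- *Semiglobal, practical attractivity.* For each $\sigma>\rho>0$ there is $\bar\alpha>0$ such that, for each $\alpha\le\bar\alpha$, all orbits starting in $\bar B_\sigma(\mathcal A)$ lie in $\bar B_\rho(\mathcal A)$ from some common time on. ◇

The next criterion is a variant of [2, Theorem II.1], in which the Lyapunov function carries a correction that may be singular at $\mathcal A$.

**Theorem A.1.** Let $\Phi$ be a change of variables, $V$ any Lyapunov candidate, and $W$ a continuous function on $U$. Put $V_\alpha=V+\frac\alpha2W$. Suppose that for each compact $K\subset U$ there is $c>0$ such that, for all small $\alpha$,
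$$V_\alpha(T_\alpha x)-V_\alpha(x)\le-c\alpha^2\quad\text{on }K .$$
Then $\Phi$ is stabilizing, with attraction time $O(\alpha^{-2})$. The conclusion of Theorem 4.2 on diminishing gains also holds.

*Proof.* Fix $0<2a\le b$, and set $K=\{a\le V\le2b\}$ and $K'=\{a/2\le V\le3b\}$. Choose $\bar\alpha=\bar\alpha(a,b)$ so that $\bar\alpha\max_{K'}|W|\le a$ and, for all $\alpha\le\bar\alpha$, the hypothesis holds on $K$ and
$$|V(T_\alpha x)-V(x)|\le a/2\quad\text{on }\{V\le2b\}.$$

Consider an orbit $x_{t+1}=T_{\alpha_t}x_t$ with nonincreasing, possibly constant, gains $\alpha_t\le\bar\alpha$. Suppose $x_k,\dots,x_{l-1}\in K$, so that $x_l\in K'$. Summation by parts gives
$$\Big|\sum_{t=k}^{l-1}\alpha_t\big(W(x_{t+1})-W(x_t)\big)\Big|\le2\alpha_k\max_{K'}|W|\le2a .$$
Consequently,
$$V(x_l)\le V(x_k)+a-c\sum_{t=k}^{l-1}\alpha_t^2 .$$

Let $V(x_0)\le b$. A step from $\{V<a\}$ ends in $\{V\le3a/2\}$. Applying the last estimate to each consecutive run of iterates in $K$, induction gives
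$$V(x_t)\le\max\{V(x_0),3a/2\}+a\le2b\quad\text{for all }t.$$
The same estimate forces the orbit into $\{V<a\}$ by the time $c\sum\alpha_t^2$ exceeds $a+b$. From then on it stays in $\{V\le5a/2\}$. Since $a$ can be arbitrarily small and $b$ arbitrarily large, this proves both parts of Definition A.1 and the time bound.

Finally, suppose $\alpha_t\downarrow0$ and $\sum\alpha_t^2=\infty$. For any $a'\le a$, repeat the argument with $(a',2b)$, starting from a time at which $\alpha_t\le\bar\alpha(a',2b)$. This gives $\limsup V(x_t)\le5a'/2$, so $V(x_t)\to0$. □

## Appendix B. Technical Lemmata

### B.1. Sums of Separated Oscillations

**Lemma B.1.** Let $N_1\ge1$ and $N_{k+1}\ge4N_k$. If finitely many smooth maps $\psi_k$ satisfy $\sup|D^i\psi_k|\le AN_k^{\,i-3/2}$ for $i=0,1,2$, then $\|\sum_k\psi_k\|_{1,1/2}\le10A$.

*Proof.* Each of the two supremum terms is at most $2A$. For $|x-x'|=d>0$, summing geometric series gives
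$$\sum_k|D\psi_k(x)-D\psi_k(x')|\le A\!\!\sum_{N_k\le1/d}\!\!N_k^{1/2}d+2A\!\!\sum_{N_k>1/d}\!\!N_k^{-1/2}\le6Ad^{1/2}.\qquad\square$$

### B.2. Closed Approximate Trajectories

**Lemma B.2.** Let $K\subset U$ be nonempty, compact and invariant under the flow. There are $c,C>0$ with the following property. For every small $r>0$ there are $P\ge r$ and a Lipschitz curve $z:\mathbb R/P\mathbb Z\to\mathbb R^n$, within distance $Cr$ of $K$, such that $|\dot z-f(z)|\le Cr$ almost everywhere and
$$|z(t)-z(u)|\ge c\min\{d(t,u),r\}.\tag{9}$$
Here $d$ is the distance on $\mathbb R/P\mathbb Z$.

*Proof.* Let $K_1\subset U$ be a compact neighbourhood of $K$, and put $c_0=\frac12\min_{K_1}|f|$. Choose $\tau>0$ so small that the following hold.

1. Every Lipschitz curve $z$ in $K_1$ with $|\dot z-f(z)|\le c_0/2$ satisfies $|z(t)-z(u)|\ge c_0|t-u|$ for $|t-u|\le4\tau$. This is possible because $\dot z$ stays within $c_0$ of $f(z(u))$ for a uniform short time.
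2. $|F_tx-F_tx'|\le\frac32|x-x'|$ for $x,x'\in K$ and $|t|\le\tau$.

For $r<c_0\tau$, let $P$ be the least $t\ge\tau$ such that $|F_tx-x|\le r$ for some $x\in K$. It exists by the pigeonhole principle and compactness, and $P>4\tau$ by property 1. Fix such an $x$ for $t=P$, and write $x(t)=F_tx$. By minimality,
$$|x(t)-x(u)|>r\qquad\text{whenever }\tau\le|t-u|<P.\tag{10}$$

On $[0,P]$, define
$$z(t)=x(t)+\chi(t)\big(x(t-P)-x(t)\big),\qquad\chi(t)=\max\{0,(t-P+\tau)/\tau\}.$$
Then $z(P)=z(0)$. By property 2, $|x(t-P)-x(t)|\le\frac32r$ on $[P-\tau,P]$. This gives the bounds on the distance to $K$ and on $\dot z-f(z)$.

For small $r$, property 1 applies to the periodic extension of $z$, and proves (9) when $d(t,u)\le2\tau$. Otherwise, take $0\le u<t\le P$ with $2\tau<t-u<P-2\tau$. Then $z(u)=x(u)$. By (10), this point is farther than $r$ from both $x(t)$ and $x(t-P)$. Since $z(t)$ is within $\frac34r$ of one of these, $|z(t)-z(u)|\ge r/4$. Thus (9) holds with $c=\min\{c_0,1/4\}$. □
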